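# Probed Federated Concept-Based Models: Removing the alignment floor with masked updates alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Concept-based Models (F-CMs), a client trains the modules it has labels for and freezes the others, although its loss may depend on them. Fenoglio et al. proved a stationarity bound of $O(T^{-1/2}+\zeta^2)$ after $T$ rounds, where $\zeta$ measures the misalignment of the aggregated updates. The term $\zeta^2$ does not decrease with training. We show that the server can remove it without receiving any gradient of a frozen module, or any loss value. For the pooled objective and every supervision pattern, we improve the guarantee to

$$O\Big(T^{-1/2}+\min\big\{\zeta^2,\ (d^2/T)^{1/4}\big\}\Big),$$

where $d$ bounds the number of parameters frozen at a client. Convergence requires neither alignment nor bounded gradients. It relies on a structural property of concept-based models: a client's loss is constant when its own output layers are zero. For $T$ up to order $d^4/\log^2d$, we prove a matching lower bound against all methods that use masked gradients.

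## 1 Introduction

Concept-based models predict a task through intermediate variables that people can inspect [2]. Labels for these variables are often scattered across institutions. F-CMs [1] combine them by letting each institution train only the modules whose labels it holds.

Freezing a module does not remove it from the loss. A client that labels only the task still evaluates the concept modules, and the corresponding part of its gradient is discarded. The analysis of [1, Theorem E.2] absorbs this effect into an alignment parameter $\zeta$, which leaves an error floor of order $\zeta^2$. In the measurements reported there, the mismatch stays almost constant over the rounds examined.

We introduce *probed aggregation*, a server rule that recovers the discarded gradients from ordinary client updates. Each client trains its own output layers, and its loss is a constant when these are zero. The loss is therefore an integral of gradients that the client already communicates. Sampling this integral at two nearby values of the frozen parameters reveals the missing derivative. Our contributions are the following:

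- We prove **convergence without a floor** for every concept graph and supervision pattern, with a trainable shared encoder. The alignment and bounded-gradient assumptions of [1] are both dropped (Theorem 4.3).
- We show that **both ingredients are needed**. Module-wise averaging can stay at the floor, and so can every masked method if the output-layer property is omitted (Proposition 4.4).
- We prove a **matching lower bound** (Theorem 4.6) and obtain the **minimax rate** (Corollary 4.7). In high dimension, the cost of accuracy $\epsilon$ jumps from $\epsilon^{-4}$ to $d^2\epsilon^{-8}$ rounds as $\epsilon$ falls below the order of $\zeta$.

## 2 Preliminaries

### 2.1 Masked Federated Training

We use the static model of [1, App. E.2]. Client $k\in\mathcal K$ has an objective $F^{(k)}$ and a share $p_k>0$ of the data, with $\sum_kp_k=1$. A diagonal $0/1$ mask $P^{(k)}$ selects the parameters it trains. It freezes the remaining $d_k$ parameters, and $d_k\le d$.

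On receiving a model $w$ and a step size $\eta$, the client computes

$$w^{(k)}_0=w,\qquad w^{(k)}_{e+1}=w^{(k)}_e-\eta P^{(k)}g^{(k)}(w^{(k)}_e;\xi_e^{(k)}),\qquad 0\le e<E,$$

and returns its trained coordinates. We write this *message* as

$$\hat g^{(k)}(w):=\frac{w-w_E^{(k)}}{\eta E}.$$

In [1], the server averages each module over the clients that train it, with diagonal weight matrices $R^{(k)}$.

### 2.2 The Existing Guarantee

The analysis of [1] uses four assumptions.

- **(S1) Smoothness.** Every $F^{(k)}$ and the global objective $F$ are $L$-smooth, and $F$ is bounded below.
- **(S2) Noise.** The vector $P^{(k)}g^{(k)}(w;\xi)$ has mean $P^{(k)}\nabla F^{(k)}(w)$ and variance at most $\sigma^2$. Samples are independent across clients and steps.
- **(S3) Alignment.** $\|\sum_kR^{(k)}\nabla F^{(k)}(w)-\nabla F(w)\|\le\zeta$ for all $w$.
- **(S4) Bounded gradients.** $\mathbb E\|P^{(k)}g^{(k)}(w;\xi)\|^2\le G^2$ for all $k$ and $w$.

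Under these assumptions, Theorem E.2 of [1] gives $\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2=O(T^{-1/2}+\zeta^2)$.

### 2.3 Problem Setting

Assumption (S3) determines $\nabla F$ only up to $\zeta$, so a finer guarantee must specify the objective. We take the pooled objective

$$F=\sum_kp_kF^{(k)},$$

against which [1] measures its mismatch. Fix $\Delta>0$ with $F(w_0)-\inf F\le\Delta$.

A *masked method* is any randomized algorithm that accesses the objectives only through the masked stochastic gradients in (S2). It may make $E$ adaptive queries per client in each of $T$ rounds. This includes every server rule built on the messages above. The goal is an output $\hat w$ with small $\mathbb E\|\nabla F(\hat w)\|^2$.

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## 3 Probed Aggregation

### 3.1 Neutral Output Layers

We replace (S3) and (S4) with a property of the architecture.

- **(S5) Neutral outputs.** For each $k$, the server knows a diagonal $0/1$ mask $Q^{(k)}$ with $Q^{(k)}P^{(k)}=Q^{(k)}$ such that
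$$F^{(k)}(w+u)=F^{(k)}(w)\quad\text{whenever }Q^{(k)}w=0\text{ and }P^{(k)}u=0.$$

**Instantiations.** The local objective in [1, Eq. (1)] is a weighted sum of prediction losses for the variables that the client supervises. The client trains the module of each such variable.

Let $Q^{(k)}$ select the weights and biases of the final affine layer of those modules. In CBM and CGM, this is the last layer of the head. In CEM, it is the scoring layer or the last layer of the task decoder. In C$^2$BM, it is the last layer of the root head or of the hypernetwork.

When these parameters are zero, all supervised logits are zero, whatever the other parameters are. The local objective is then constant. Hence (S5) holds for all four instantiations of [1], for any concept graph and any assignment of labels.

### 3.2 Pipeline

Fix an accuracy $\epsilon>0$ and a server step size $\alpha$. Put

$$\mu=\epsilon/L,\qquad q(w)=\max_k\|Q^{(k)}w\|.$$

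Iteration $t$ uses three communication rounds and has three steps.

1. **Training.** Broadcast $w_t$ and collect the messages $\hat g^{(k)}(w_t)$.
2. **Probing.** Draw a client $k$ with probability $p_k$. If $d_k=0$, set $c_t=0$. Otherwise, draw $\tau$ uniformly from $[0,1]$ and $u$ uniformly from the unit sphere of $\ker P^{(k)}$. In two successive rounds, broadcast $w_t^\pm=w_t-\tau Q^{(k)}w_t\pm\mu u$. Set
$$c_t=\frac{d_k}{2\mu}\big\langle\hat g^{(k)}(w_t^+)-\hat g^{(k)}(w_t^-),\ Q^{(k)}w_t\big\rangle\,u.$$
3. **Aggregation.** Set $h_t=\sum_kp_k\hat g^{(k)}(w_t)+c_t$ and $w_{t+1}=w_t-\alpha h_t$.

Clients run the routine of Section 2.1 in all three rounds.

**Local step size.** Let $G_0\ge\max_k\|P^{(k)}\nabla F^{(k)}(w_0)\|$. When broadcasting a model $w$ in iteration $t$, the server prescribes

$$\eta=\frac{\delta_t}{2LE\,(\delta_t+G_0+\sigma+L\|w-w_0\|)},\qquad \delta_t=\frac{\epsilon}{1+d\,q(w_t)/\mu}.\tag{1}$$

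The number $G_0$ concerns only the initial point, and it does not enter the rate.

## 4 Theoretical Analysis

### 4.1 Convergence Without Alignment

We first control a single message, and then the aggregated direction.

**Lemma 4.1 (Client messages).** *Assume (S1), (S2) and (1). Conditionally on the history up to the broadcast of $w$,*

$$\hat g^{(k)}(w)=P^{(k)}\nabla F^{(k)}(w)+A+B,\qquad \mathbb EA=0,\quad\|A\|_{L^2}\le\frac\sigma{\sqrt E},\quad\|B\|_{L^2}\le\delta_t.$$

*Proof.* Let $A$ be the average of the $E$ masked noise terms. They are martingale differences, which gives both claims about $A$.

Put $D=\max_{e\le E}\|w_e^{(k)}-w\|_{L^2}$, which is finite by induction on $e$. Smoothness gives $\|B\|_{L^2}\le LD$ and

$$D\le\eta E\,(G_0+L\|w-w_0\|+LD+\sigma).$$

Since $\eta EL\le1/2$, we obtain $LD\le2\eta EL\,(G_0+L\|w-w_0\|+\sigma)\le\delta_t$. ∎

Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Define

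$$m_t=\mathbb E_th_t,\qquad\bar\sigma^2=\sigma^2\sum_kp_k^2,\qquad M=d^2L^2\Big(1+\frac{\sigma^2}{E\epsilon^2}\Big).$$

**Lemma 4.2 (Deviation of the probed direction).** *Under (S1), (S2) and (S5),*

$$\|m_t-\nabla F(w_t)\|\le2\epsilon,\qquad\mathbb E_t\|h_t-m_t\|^2\le3\epsilon^2+\frac{3\bar\sigma^2}E+6M\,q(w_t)^2.$$

*Proof.* All expectations are conditional on the history. Write $w=w_t$ and $q=q(w)$.

**Recovering the loss.** Fix $k$ and $u$, and write $Q=Q^{(k)}$ and $P=P^{(k)}$. Since $PQ=Q$, integration along a segment gives

$$F^{(k)}(w\pm\mu u)-F^{(k)}(w-Qw\pm\mu u)=\mathbb E_\tau\big\langle P\nabla F^{(k)}(w_t^\pm),Qw\big\rangle.$$

By (S5), the second term on the left is the same for both signs. Subtracting the two identities yields

$$\mathbb E_\tau\big\langle P\nabla F^{(k)}(w_t^+)-P\nabla F^{(k)}(w_t^-),Qw\big\rangle=F^{(k)}(w+\mu u)-F^{(k)}(w-\mu u).\tag{2}$$

**Bound on the bias.** Let $b$ be uniform in the unit ball of $\ker P$. The divergence theorem gives the standard identity [3]

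$$\mathbb E_u\Big[\frac{d_k}{2\mu}\big(F^{(k)}(w+\mu u)-F^{(k)}(w-\mu u)\big)u\Big]=(I-P)\,\mathbb E_b\nabla F^{(k)}(w+\mu b).$$

The right side is within $L\mu=\epsilon$ of $(I-P)\nabla F^{(k)}(w)$. Average over $k$ and add $\sum_kp_kP^{(k)}\nabla F^{(k)}(w)$. The result is within $\epsilon$ of $\nabla F(w)$.

By (2), this result would equal $m_t$ if the messages were exact. The terms $A$ of Lemma 4.1 have mean zero. The terms $B$ change the mean by at most $\delta_t+dq\delta_t/\mu=\epsilon$.

**Bound on the variance.** The two probes are $2\mu$ apart, so

$$\|c_t\|_{L^2}\le\frac{dq}\mu\Big(L\mu+\frac\sigma{\sqrt E}+\delta_t\Big).$$

The noise terms of different clients are uncorrelated. Therefore

$$\Big\|h_t-\sum_kp_kP^{(k)}\nabla F^{(k)}(w)\Big\|_{L^2}\le\epsilon+\frac{\bar\sigma}{\sqrt E}+dLq\Big(1+\frac\sigma{\sqrt E\,\epsilon}\Big).$$

The variance of $h_t$ is at most the square of this quantity, which proves the claim. ∎

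The variance grows with the output layers, and we do not assume that they stay bounded. The next proof controls them together with the objective.

**Theorem 4.3 (Convergence without a floor).** *Assume (S1), (S2) and (S5), and let $0<\epsilon^2\le L\Delta$. Define*

$$V=3\epsilon^2+\frac{3\bar\sigma^2}E+6M\Big(q(w_0)+\frac{5\Delta}\epsilon\Big)^2.$$

*Run $n\ge L\Delta V/\epsilon^4$ iterations of probed aggregation with $\alpha=\Delta/(n\epsilon^2)$. Then*

$$\frac1n\sum_{t<n}\mathbb E\|\nabla F(w_t)\|^2\le7\epsilon^2.$$

*In particular, if $q(w_0)\le\Delta/\epsilon$, a number of rounds equal to an absolute constant times*

$$\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\bar\sigma^2}{E\epsilon^4}+\frac{d^2(L\Delta)^3}{\epsilon^6}+\frac{d^2(L\Delta)^3\sigma^2}{E\epsilon^8}\tag{3}$$

*suffices. For fixed $L,\Delta,\sigma,E$ and $q(w_0)$, the squared gradient after $T$ rounds is $O(T^{-1/2}+(d^2/T)^{1/4})$ in expectation.*

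*Proof.* The choice of $n$ gives $L\alpha V\le\epsilon^2$, and hence $L\alpha\le1/3$.

**Descent.** Apply smoothness and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. For any direction $h_t$ with conditional mean $m_t$, and any $\alpha\le1/(3L)$, we get

$$\begin{aligned}\mathbb E_tF(w_{t+1})\le{}&F(w_t)-\frac\alpha2\|\nabla F(w_t)\|^2-\frac\alpha3\|m_t\|^2\\&+\frac\alpha2\|m_t-\nabla F(w_t)\|^2+\frac{L\alpha^2}2\,\mathbb E_t\|h_t-m_t\|^2.\end{aligned}\tag{4}$$

**Bound on the output layers.** We show by induction that $\|q(w_t)\|_{L^2}\le q(w_0)+5\Delta/\epsilon$ for all $t\le n$. Suppose this holds at all times $s<t$. Lemma 4.2 then gives $\mathbb E\|h_s-m_s\|^2\le V$ for these $s$. Summing (4) and using $\alpha n\epsilon^2=\Delta$ gives

$$\frac\alpha2\sum_{s<t}\mathbb E\|\nabla F(w_s)\|^2+\frac\alpha3\sum_{s<t}\mathbb E\|m_s\|^2\le\Delta+\frac52\alpha n\epsilon^2=\frac72\Delta.\tag{5}$$

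The displacement $w_t-w_0$ is the sum of $-\alpha\sum_{s<t}m_s$ and a martingale. By Cauchy–Schwarz and (5),

$$\|w_t-w_0\|_{L^2}\le\sqrt{\tfrac{21}2\alpha n\Delta}+\sqrt{\alpha^2nV}\le\sqrt{\tfrac{21}2}\,\frac\Delta\epsilon+\sqrt{\frac\Delta L}\le\frac{5\Delta}\epsilon.$$

Since $q$ is $1$-Lipschitz, the induction closes. Inequality (5) with $t=n$ is the main claim.

**Rate.** Expanding $V$ gives (3). With the other parameters fixed, $O(\epsilon^{-4}+d^2\epsilon^{-8})$ rounds suffice. Solve for $\epsilon$ and output a uniformly chosen iterate. If $T$ is too small to allow $\epsilon^2\le L\Delta$, output $w_0$, for which $\|\nabla F(w_0)\|^2\le2L\Delta$. ∎

**Bounded output layers.** If $\|q(w_t)\|_{L^2}$ is bounded by a constant along the run, that constant can replace $q(w_0)+5\Delta/\epsilon$ in $V$. For fixed $d$, the same proof then gives $O(T^{-1/3})$, and $O(T^{-1/2})$ when $\sigma=0$.

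### 4.2 Both Ingredients Are Needed

**Proposition 4.4 (Persistence of the floor).** *Let $L,\zeta>0$.*

*(a) There is an instance satisfying (S1)–(S5) on which module-wise averaging has $\|\nabla F(w_t)\|^2=\zeta^2$ for every $t$.*

*(b) For every masked method and every $T$, there is an instance satisfying (S1)–(S4) with $\mathbb E\|\nabla F(\hat w)\|^2\ge\zeta^2/2$.*

*Proof.* Take two clients of equal size, exact gradients and $w=(x,y)\in\mathbb R^2$. Client 1 trains both coordinates and has $F^{(1)}=0$. Client 2 trains only $x$. The mismatch in (S3) is then $|\partial_yF|$. Put $\nu=L/(2\zeta)$.

For (a), let $F^{(2)}=(2\zeta/\nu)\sin(\nu x)\sin(\nu y)$. It vanishes at $x=0$, so (S5) holds. At $w_0=(\pi/(2\nu),0)$, every masked gradient is zero and $\partial_yF=\zeta$.

For (b), let $F^{(2)}$ be either $(2\zeta/\nu)\sin(\nu y)$ or $(2\zeta/\nu)\cos(\nu y)$. All masked gradients vanish in both instances, so the output has the same law. At every point, the two values of $\|\nabla F\|^2$ sum to $\zeta^2$. ∎

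### 4.3 Lower Bound for All Masked Methods

We next show that the last term of (3) is unavoidable. The hard instance is a chain of hidden directions, as in [4, 5]. Each link becomes visible only after the algorithm finds a random *key* in the frozen coordinates. Keys can be observed only through a weak, noisy signal in one trained coordinate.

**Scalar functions.** Let $\chi$ equal $0$ on $(-\infty,0]$, $6t^5-15t^4+10t^3$ on $[0,1]$, and $1$ on $[1,\infty)$. It is $C^2$, and $0\le\chi'\le2$. With $a=2^{-12}$, put

$$o(z)=\chi(2|z|-1),\qquad\psi(z)=\chi\Big(\frac{z+1}2\Big),\qquad\kappa(s)=\frac a2\,\chi\Big(\frac sa-1\Big),$$

$$\theta(z)=\int_0^z\chi(4|t|-1)\,\chi(2-|t|)\,dt.$$

We use the following properties.

- $o=0$ for $|z|\le1/2$, and $o=1$ for $|z|\ge1$.
- $0\le\psi\le1$, and $\psi'\ge1/2$ for $|z|\le1/2$.
- $\kappa=0$ for $s\le a$, $\kappa=a/2$ for $s\ge2a$, and $0\le\kappa'\le1$.
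- $\theta'\ge0$, $\theta=\theta'=0$ for $|z|\le1/4$, and $\theta'=1$ for $1/2\le|z|\le1$.

**The chain.** Let $w=(x,y,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. Fix orthonormal vectors $e_1,\dots,e_N\in\mathbb R^m$ and keys $u_1,\dots,u_N\in\mathbb R^m$. Write

$$z_i=\langle e_i,y\rangle,\qquad\rho=\sqrt{1+\|v\|^2},\qquad\bar v=v/\rho,\qquad s_i=\langle u_i,\bar v\rangle.$$

Define

$$\omega_i=(1-o(z_i))\prod_{j<i}o(z_j),\qquad\Psi=-\sum_i\omega_i\big(s_i+\kappa(s_i)\psi(z_i)\big),\qquad\Phi=-(C_0+1)\sum_i\theta(z_i).$$

**The clients.** For $r_x\ge r_y:=C_2N$, let

$$\ell(x)=\int_x^\infty\big(1-\chi(t/r_x-1)\big)\,dt,\qquad\Gamma=\chi(x/r_x)\big(1-\chi(\|y\|/r_y-1)\big),$$

and $W=\sqrt{r_y^2+\|y\|^2}+\rho$. Two clients of equal size have the objectives

$$f^{(1)}=\ell+\Gamma\Phi+2W,\qquad f^{(2)}=\ell+\Gamma(\Phi+2\Psi).$$

Their average is $f=\ell+\Gamma(\Phi+\Psi)+W$. Client 1 trains all coordinates, and client 2 trains only $x$. Since $f^{(2)}$ is constant at $x=0$, (S5) holds with $Q^{(1)}=0$ and $Q^{(2)}=P^{(2)}$.

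**Lemma 4.5 (Properties of the hard instance).** *There are absolute constants $C_0,C_2,C_3$ such that the following holds whenever $1/2\le\|u_i\|^2\le2$ for all $i$.*

1. *Each $f^{(k)}$ is $C_3$-smooth and satisfies $\|\nabla f^{(k)}\|\le C_3\sqrt N$.*
2. *We have $f(0)-\inf f\le3r_x$, and the mismatch in (S3) is at most $C_3$.*
3. *If $\|y\|\ge r_y$ or $|z_N|\le1/4$, then $\|\nabla f(w)\|\ge a/8$.*

*Proof.* **Bound on $\Psi$.** For constants $|\beta_i|\le1$, view $\Omega=\sum_i\beta_i\omega_i$ as a multilinear polynomial in $o_j=o(z_j)$. The weight $\omega_i$ is the probability that $i$ is the first failure among independent trials with success probabilities $o_j$. Consequently,

$$\Big|\frac{\partial\Omega}{\partial o_l}\Big|\le2\prod_{r<l}o_r,\qquad\Big|\frac{\partial^2\Omega}{\partial o_j\partial o_l}\Big|\le2\prod_{r<l,\ r\ne j}o_r\quad(j<l).$$

The function $1-o$ is nonnegative and has bounded second derivative, so $(o')^2\le C(1-o)$ for an absolute constant $C$. Hence $\|\nabla_z\Omega\|^2\le4C\sum_l\omega_l\le4C$.

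The diagonal entries of $\nabla_z^2\Omega$ are bounded by $2\sup|o''|$. Its off-diagonal part has squared Frobenius norm at most

$$8C^2\sum_{j<l}(1-o_j)(1-o_l)\prod_{r<l,\ r\ne j}o_r\le8C^2,$$

because each summand is the probability that the first two failures are $j$ and $l$.

Now fix a point and a unit direction $\xi$. Choosing the signs $\beta_i$ appropriately shows that $\sum_i|D_\xi\omega_i|$ and $\sum_i|D_\xi^2\omega_i|$ are bounded by absolute constants. Each function $s_i+\kappa(s_i)\psi(z_i)$ is bounded, as are its first two directional derivatives. The product rule gives an absolute constant $C_0$ with

$$|\Psi|,\ \|\nabla\Psi\|,\ \|\nabla^2\Psi\|\le C_0.$$

**Claims 1 and 2.** Put $H=\Phi+\Psi$. Each $\partial_{z_i}H$ is bounded and vanishes for $|z_i|\ge2$. Thus, for an absolute constant $C_1$,

$$|H|\le C_1N,\qquad|\langle\nabla_yH,y\rangle|\le C_1N.$$

Choose $C_2=\max\{16C_1,8/a\}$.

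The separable function $\Phi$ has size $O(N)$, gradient $O(\sqrt N)$ and Hessian $O(1)$. The cutoff $\Gamma$ has gradient $O(1/N)$ and Hessian $O(1/N^2)$. The functions $\ell$ and $W$ have bounded gradients and Hessians. This proves claim 1.

Since $0\le\ell$, $\ell(0)\le2r_x$, and $W$ is minimized at $0$, the gap is at most $2r_x+C_1N\le3r_x$. The mismatch is zero in the coordinate $x$. In $(y,v)$ it equals $\nabla_{(y,v)}(W-\Gamma\Psi)$, which is bounded. This proves claim 2.

**Claim 3.** If $x\le r_x$, then $\partial_xf\le-1+2C_1N/r_x\le-1/2$. If $\|y\|\ge r_y$, the derivative of $f$ along $y/\|y\|$ is at least $1/\sqrt2-3C_1N/r_y\ge1/2$.

Otherwise, $\Gamma=1$ near $w$ and $|z_N|\le1/4$. Let $i$ be the first index with $|z_i|<1$. The derivative of $f$ along $e_i$ differs from $\partial_{z_i}H$ by at most $1/r_y\le a/8$. If $|z_i|\ge1/2$, then $\partial_{z_i}H\le-1$ and we are done.

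Suppose that $|z_i|<1/2$. As a function of $z_i\in(-1/2,1/2)$ and $v$, we have $\Psi=-s_i-\kappa(s_i)\psi(z_i)$. If $s_i\ge2a$, then $\partial_{z_i}H\le-a/4$, which again suffices. If $s_i<2a$, we use

$$\nabla_vf=\bar v-\frac\lambda\rho(u_i-s_i\bar v),\qquad\lambda=1+\kappa'(s_i)\psi(z_i)\in[1,2].$$

For $\rho\ge8$, its norm is at least $\sqrt{63}/8-2\sqrt2/8>1/2$. For $\rho<8$, we have $\|u_i\|^2-s_i^2\ge\|u_i\|^2/\rho^2$, and so

$$\langle\nabla_vf,u_i\rangle\le s_i-\frac1{2\rho^3}\le2a-4a=-2a.$$

Hence $\|\nabla_vf\|\ge a$. ∎

**Theorem 4.6 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\sigma,\zeta>0$ and $0<\epsilon\le c\zeta$. Suppose that*

$$N_*:=\min\Big\{\frac{L\Delta}{\epsilon^2},\sqrt{\frac d{\log(2dET)}}\Big\}\ge C,\qquad T\le c\,N_*\frac{d^2(L\Delta)^2\sigma^2}{E\epsilon^6}.$$

*Then every $T$-round masked method has $\Pr(\|\nabla F(\hat w)\|\ge\epsilon)\ge1/2$ on some instance with two clients. This instance satisfies (S1)–(S5) with $G^2=L\Delta+\sigma^2$. It has gap at most $\Delta$, at most $d$ frozen parameters, and $q(w_0)=0$.*

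When $d\ge(L\Delta/\epsilon^2)^2\log(2dET)$, the threshold is $c\,d^2(L\Delta)^3\sigma^2/(E\epsilon^8)$. For $\epsilon^2\le\sigma^2/E$, this matches (3) up to an absolute constant.

*Proof.* **Scaling.** Put $\gamma=8\epsilon/a$, $w_0=0$, and

$$F^{(k)}(w)=\frac{C_3\gamma^2}L\,f^{(k)}\Big(\frac{Lw}{C_3\gamma}\Big).$$

These functions are $L$-smooth, and their gradients are $\gamma$ times those of $f^{(k)}$. Client 1 has exact gradients. Client 2 has additive $\mathcal N(0,\sigma^2)$ noise in its single trained coordinate.

Take $r_x=c_1L\Delta/\epsilon^2$ and $N=\lfloor c_2N_*\rfloor$. We fix $c_1$ small, then $c_2\le c_1/C_2$ small, then $C\ge2/c_2$ large, and finally $c$ small. For admissible keys, Lemma 4.5 gives the gap bound, (S3) and (S4).

We work in the unscaled variables, where the noise has standard deviation $\sigma_0=\sigma/\gamma$. Let $m=\lfloor d/2\rfloor$. Draw a uniformly random orthonormal frame $e_1,\dots,e_N$ and, independently, i.i.d. keys $u_i\sim\mathcal N(0,I/m)$. By the chi-square tail bound, some key violates $1/2\le\|u_i\|^2\le2$ with probability at most $2Ne^{-m/16}\le1/8$.

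Treat the output as a last query, so that there are at most $n=2ET+1$ queries.

**A simulation in stages.** Start in stage $i=1$ and process each query as follows. While $s_i>a$, end stage $i$, reveal $(e_i,u_i)$, and increase $i$. Stop the simulation if stage $N$ ends. Otherwise, answer the query by the true gradient formula, with $z_l$ replaced by $0$ for all $l\ge i$.

In stage $i$, an answer of client 1 depends only on revealed vectors. An answer of client 2 has the form

$$\text{(known term)}+\langle u_i,\varphi\rangle+\mathcal N(0,\sigma_0^2),\qquad\|\varphi\|\le4/r_x,\tag{6}$$

where $\varphi=-2(\partial_x\Gamma)\prod_{j<i}o(z_j)\,\bar v$ is known. Indeed, $\kappa(s_i)=0$ and $\omega_l=0$ for $l>i$. In particular, the simulation uses no unrevealed $e_l$ and no key beyond $u_i$.

**Agreement with the true run.** Call a query answered in stage $i$ *lucky* if $\|y\|\le2r_y$ and $|z_l|>1/4$ for some $l\ge i$. Every other query receives its true answer. This is because either $\Gamma$ vanishes near it, or $\theta,\theta',o$ vanish at every $z_l$ with $l\ge i$ while $\kappa(s_i)=0$.

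Given the simulation so far, an unrevealed $e_l$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. The spherical cap bound and a union bound give

$$\Pr(\text{some query is lucky})\le2nN\exp\Big(-\frac m{256r_y^2}\Big)\le\frac18.$$

The last inequality holds for small $c_2$, since $r_y^2\le C_2^2c_2^2\,d/\log(2dET)$.

**Length of a stage.** Call a stage *short* if it ends after answering at most $J=\lfloor2n/N\rfloor$ queries. Condition on the history at the start of stage $i$, including the method's random seed and its pending query. The key $u_i$ is independent of this history.

Consider the auxiliary run in which stage $i$ never ends and client 2 always answers by (6). It coincides with the simulation until the first query with $s_i>a$. After $j$ answers in this run, the posterior of $u_i$ is Gaussian, with mean $\hat u_j$ and covariance $\Sigma_j\preceq I/m$.

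The means form a martingale starting at $0$. An answer of client 1 leaves the mean unchanged. An answer of the form (6) gives an increment with conditional second moment

$$\frac{\|\Sigma_j\varphi\|^2}{\sigma_0^2+\varphi^\top\Sigma_j\varphi}\le\frac{16}{m^2r_x^2\sigma_0^2}.$$

Query $j+1$ can have $s_i>a$ only if $\|\hat u_j\|>a/2$ or $\langle u_i-\hat u_j,\bar v\rangle>a/2$. The latter variable is conditionally a centered Gaussian with variance at most $1/m$. Doob's inequality and a union bound give

$$\Pr(\text{stage }i\text{ is short})\le\frac{64J}{a^2m^2r_x^2\sigma_0^2}+(J+1)e^{-ma^2/8}\le\frac1{16}.$$

The first term is small by the hypothesis on $T$. The second is small because $d\ge C^2\log(2dET)$.

**Conclusion.** If all $N$ stages end, at least $N/2$ of them are short. By Markov's inequality, this has probability at most $1/8$.

Thus, with probability at least $5/8$, the keys are admissible, no query is lucky, and stage $N$ does not end. On this event, the true output has $\|y\|>2r_y$ or $|z_N|\le1/4$. Lemma 4.5 gives $\|\nabla F(\hat w)\|\ge\gamma a/8=\epsilon$. Averaging over the admissible instances yields a fixed one on which this happens with probability at least $1/2$. ∎

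### 4.4 The Minimax Rate

Fix $L,\Delta,\sigma>0$, the number $E$, a bound on $q(w_0)$, and a bound (at least two) on the number of clients. Consider all instances with these parameters that satisfy (S1)–(S3) and (S5) and have at most $d$ frozen parameters per client. The number of trained parameters is unrestricted.

Let $\mathcal R(T,d,\zeta)$ be the infimum, over $T$-round masked methods, of the worst-case value of $\mathbb E\|\nabla F(\hat w)\|^2$ on this class. Constants below depend only on the fixed quantities.

**Corollary 4.7 (Minimax rate).** *For all $T$, $d$ and $\zeta$,*

$$\mathcal R(T,d,\zeta)=O\Big(T^{-1/2}+\min\big\{\zeta^2,(d^2/T)^{1/4}\big\}\Big).$$

*There are constants $d_0,c_0>0$ such that this order is exact whenever $0<\zeta\le1$, $d\ge d_0$ and $T\le c_0d^4/\log^2d$.*

*Proof.* **Upper bound.** If $\zeta^2\ge(d^2/T)^{1/4}$, apply Theorem 4.3. Otherwise, omit the probes and use the module-wise direction $h_t=\sum_kR^{(k)}\hat g^{(k)}(w_t)$, taking $\delta_t=T^{-1/4}/|\mathcal K|$ in the formula for $\eta$. By Lemma 4.1 and (S3), its bias is at most $\zeta+T^{-1/4}$ and its variance is $O(1)$. Summing (4) with $\alpha=1/(3L\sqrt T)$ gives $O(T^{-1/2}+\zeta^2)$.

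**The term $T^{-1/2}$.** We use [5, Theorem 3]. It states that, for $\epsilon$ below a small constant times $\sqrt{L\Delta}$, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ queries in the worst case to reach $\mathbb E\|\nabla F\|\le\epsilon$. The worst case is over $L$-smooth functions of gap at most $\Delta$, with unbiased gradients of variance at most $\sigma^2$. Giving such an instance to two clients that freeze nothing shows that $\mathcal R=\Omega(T^{-1/2})$.

**The second term.** Apply Theorem 4.6 with $\epsilon^2=c'\min\{\zeta^2,(d^2/T)^{1/4}\}$. For small $c'$ and large $d_0$, we have $\epsilon\le c\zeta$ and $N_*\ge C$.

If $N_*=L\Delta/\epsilon^2$, the threshold on $T$ is $\Omega(d^2\epsilon^{-8})$, which exceeds $T$ for small $c'$. Otherwise, $\epsilon^{-2}=\Omega(N_*)$ and the threshold is $\Omega(d^2N_*^4)=\Omega(d^4/\log^2d)$. This exceeds $T$ for small $c_0$. In both cases, $\mathcal R\ge\epsilon^2/2$. ∎

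## 5 Related works

The closest result is Theorem E.2 of Fenoglio et al. [1], whose client model we keep. Its floor is the usual one for biased stochastic gradients, and (4) is the standard descent argument for that setting [6].

A related line of work studies *federated training of partial models*. Ding et al. [7] obtain convergence without a floor by viewing coordinate-wise averaging as a preconditioner. They assume that a client's loss does not depend on parameters outside its submodel, so no gradient is discarded. Analyses of pruned submodels contain residual errors [8, 9], and FedPLT [10] studies fixed masks with coordinate-wise averaging. Hybrid split-learning methods [11, 12] combine first-order and zeroth-order estimates, but they modify the computation at the clients. To our knowledge, no earlier work recovers the discarded gradients from masked updates alone or determines the cost of doing so.

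Our upper bound combines several known tools. Integrating gradients from a neutral reference point underlies path sampling [13] and integrated gradients [14]. The spherical estimator follows [3], and nonconvex rates from noisy function values appear in [15]. Variance that grows with the distance traveled is studied in [16]. Separate server and client step sizes appear in [17], and Cheng et al. [18] use small local steps that depend on the initial gradients.

For the lower bound, the chain and its random rotation follow [4, 5]. The Gaussian posterior argument within a stage follows lower bounds for linear bandits [19]. Quadratic dependence on the dimension is known for noisy derivative-free convex optimization [20].

## 6 Conclusions

We showed that the masked updates of a concept-based model carry enough information to find stationary points of the pooled objective. A change at the server replaces the floor $\zeta^2$ by $\min\{\zeta^2,(d^2/T)^{1/4}\}$. In the range of Corollary 4.7, no masked method achieves a better order.

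**Limitations and future work.** The improvement begins at about $T=d^2/\zeta^8$, which is large for big frozen modules. Theorem 4.6 shows that this cost is intrinsic in high dimension under (S1)–(S5), but particular architectures may be easier. The lower bound does not cover clients that send frozen gradients or loss values. The optimal exponent for fixed $d$ and $T\to\infty$ remains open.

Our analysis assumes a static federation and known problem parameters, and we report no experiments. Optimizing the pooled objective also lets clients without a concept's labels influence its module, which may affect concept accuracy. Finally, identity (2) shows that freezing a module does not hide its gradient from a server that chooses the broadcast, which is relevant to privacy analyses of F-CMs.
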